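# The shape of the feasible region in the inverse shortest paths problem with lower and upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of nonnegative arc weights of a directed network that satisfy given lower and upper bounds on shortest path costs. If at most two origin-destination pairs are observed, this set is empty or contractible. With three pairs, it can have the homotopy type of any finite simplicial complex, and deciding whether two of its points lie in the same connected component is PSPACE-complete. We also classify the patterns of observed pairs that involve at least five nodes. Those with a common origin or a common destination always give an empty or contractible set, and all others allow every finite complex.

**Keywords:** inverse problems, shortest paths, feasible region, homotopy type, computational complexity.

## 1 Introduction

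The arc weights of a network model are rarely known accurately, whereas the costs of some shortest paths can often be measured. The inverse shortest paths problem of Burton and Toint [3] corrects *a priori* weights so that they agree with what is observed. Burton, Pulleyblank and Toint [2] treated observations that bound shortest path costs from above. They showed that the feasible region is nonconvex and that global minimisation is NP-hard, and they proposed a local method moving through feasible points. They also noted that lower bounds, being convex constraints, can be added to each of its subproblems.

We ask how far from convex the feasible region can be. Upper bounds alone give a star-shaped set, and lower bounds alone give a convex one. Can the two together produce holes or separate pieces, and how many observations does this take?

The question matters for two reasons.

The first comes from tomography, where a travel time measured with some error supplies both bounds. The feasible region is then the set of all models that explain the data. If it is disconnected, there are explanations that cannot be deformed into one another without contradicting a measurement.

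The second is algorithmic. Each iteration of the method of [2] optimises over a convex subset of the region that contains the current point. The method therefore never leaves the connected component in which it starts.

Earlier work on prescribed shortest path costs, notably [4, 6], concerns the complexity of finding suitable weights. We know of no study of the topology of the set of all such weights. Theorems stating that a solution space can take any shape go back to Mnëv [12], and Schnider and Weber [14] give one for satisfiability. Grinberg, Katthän and Lewis [9] show that two complexes defined by the paths of a single pair are contractible or homotopy equivalent to spheres. Closest to our Section 4.3 is the work of Ito et al. [11], who prove that rerouting two disjoint paths, one at a time, is PSPACE-complete.

Section 2 defines the region. Section 3 proves that, when nonempty, it is contractible for a single origin and for any two observations. Section 4 shows that three observations, with two origins and two destinations, can produce any finite complex, so both results are sharp. Section 5 classifies larger patterns of observations, and Section 6 lists what remains open.

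## 2 The problem

### 2.1 The feasible region

Consider a directed graph with $m$ arcs and weights $w\in\mathbf R^m$, $w\ge0$. A *path* repeats no node, while a *walk* may. We write $w(P)$ for the cost of $P$, and $D(v,v')$ for the shortest path cost from $v$ to $v'$ under $w$.

An *observation* is a pair of distinct nodes $(o_q,d_q)$, joined by at least one path, with bounds $0\le l_q\le u_q$. Only $u_q$ may be infinite. With $D_q(w)=D(o_q,d_q)$, the problem of [2] is to minimise $\frac12\|w-\bar w\|^2$ over

$$F=\{w\ge0 \mid l_q\le D_q(w)\le u_q,\ q=1,\dots,n\}.\tag{1}$$

Each $D_q$ is continuous, concave, nondecreasing and positively homogeneous. In particular, if $w'\le w$ are both feasible, so is the segment between them. Fixing the path that meets each upper bound expresses $F$ as a finite union of convex polyhedra.

A small example shows that $F$ may be disconnected. Take a ring with nodes $1,2,3,4$ and arcs in both directions, and require

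$$D(1,3)\le1,\qquad D(3,1)\le1,\qquad D(2,4)\ge3 .$$

If one upper bound were met through node 2 and the other through node 4, we would have $D(2,4)\le2$. Both are therefore met through node 2, or both through node 4, and these two closed cases exclude each other. Each occurs: give weight $1/2$ to the arcs at the chosen node and weight 3 to the others.

### 2.2 Two tools

A map is *null-homotopic* if it is homotopic to a constant, and a set is *contractible* if its identity map is null-homotopic. Our first tool allows a contraction to violate the bounds slightly. Let $F_\eta$ be the set (1) with bounds $l_q-\eta$ and $u_q+\eta$.

**Lemma 1** *Let $L=\max_q l_q$.*

1. *$F$ deformation retracts onto $F^\circ=F\cap[0,L]^m$.*
2. *If $F$ is nonempty and its inclusion in $F_\eta$ is null-homotopic for arbitrarily small $\eta>0$, then $F$ is contractible.*

**Proof.** Let $T$ replace every weight larger than $L$ by $L$. Then
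$$\min(D_q(w),L)\le D_q(Tw)\le D_q(w).$$
Hence $T$ preserves $F$ and $F_\eta$, and the segments from $w$ to $Tw$ prove the first statement.

The compact polyhedron $F^\circ$ is a retract of an open neighbourhood $U$ in $\mathbf R^m$ [10, Theorem A.7]. The compact sets $F_\eta\cap[0,L]^m$ decrease to $F^\circ$, so they lie in $U$ for small $\eta$. The identity of $F^\circ$ then factors as $F^\circ\to F_\eta\to U\to F^\circ$, the middle map being $T$. It is therefore null-homotopic. □

Our second tool turns a function $g$ on the nodes into weights $\nabla g$, by giving the arc $(v,v')$ the weight $\max(g(v')-g(v),0)$. Under $\nabla g$, a walk from $v$ to $v'$ costs at least $g(v')-g(v)$. It costs exactly this if $g$ is nondecreasing along it, and it costs zero if $g$ is nonincreasing along it.

## 3 Contractible regions

### 3.1 A single origin

**Theorem 1** *If all observations have the same origin, or all have the same destination, then $F$ is empty or contractible.*

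**Proof.** Reversing the arcs if necessary, assume a common origin $o$. We may delete the nodes not reachable from $o$, since the weights of their arcs are unconstrained.

For a function $\theta\ge0$ on the nodes with $\theta(o)=0$, define
$$\theta^*(v)=\min_{P}\ \max_{z\in P}\theta(z),$$
where $P$ ranges over the paths from $o$ to $v$. Then $\theta^*\ge\theta$, and $\theta^*$ is continuous and nondecreasing in $\theta$.

Every node $v$ is reached from $o$ by a walk along which $\theta^*$ is nondecreasing. To see this, use induction on the value $\theta^*(v)$. On a minimising path for $v$, no node has a larger value. If some node has a smaller value, reach the last such node by induction and then continue along the path. Consequently, the distance from $o$ to $v$ under $\nabla\theta^*$ is exactly $\theta^*(v)$.

Let $\lambda(v)$ be the largest $l_q$ with $d_q=v$, or zero if there is none. For $w\in F$, put $\pi=D(o,\cdot)$. Then $\lambda\le\pi=\pi^*$. For $0\le\tau\le1$, the function $\theta_\tau=(1-\tau)\pi+\tau\lambda$ thus satisfies
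$$\lambda\le\theta_\tau^*\le\pi ,$$
so that $\nabla\theta_\tau^*\in F$. Since $\nabla\pi\le w$, we may first move $w$ to $\nabla\pi$ along a segment, and then follow $\nabla\theta^*_\tau$. This motion is continuous in $w$ and ends at the fixed vector $\nabla\lambda^*$. □

### 3.2 One upper bound and one lower bound

The next lemma is the main step towards two observations. The delicate case is a cheap path from $s$ to $t$ that visits $y$ and later $x$. Its first and last portions must then be disjoint, and Section 4 will show how complicated a disjointness condition can be. Here we can escape it, because a near meeting of the two portions provides a shortcut from $s$ to $t$.

**Lemma 2** *For any two observed pairs $(s,t)$ and $(x,y)$ and any $\alpha\in[0,\infty]$, the set*
$$X=\{w\ge0\mid D(s,t)\le\alpha,\ D(x,y)\ge1\}$$
*is empty or contractible.*

**Proof.** Assume that $X$ is nonempty. Let $\chi_x$ be the indicator vector of the arcs leaving $x$. Under $\chi_x$, every path costs at most 1 and every path from $x$ to $y$ costs exactly 1. If $\alpha\ge1$, the set $X$ is therefore star-shaped about $\chi_x$.

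Now let $\alpha<1$, and fix $\eta>0$ with $\alpha+2\eta<1$. We may assume that $s,t\notin\{x,y\}$. Indeed, we can attach a new origin by one arc into $s$ and a new destination by one arc out of $t$. Lowering the two new weights to zero deformation retracts the new region onto the old one.

Call $x$ and $y$ *special*. Let $h(v)$ be the least cost of a path from $v$ to $t$ that has no special node after its first node, with $h(v)=\infty$ if there is none. A path attaining $h(v)$ is a *tail* from $v$. We proceed in three steps.

*1. A function on the nodes.* For $w\in X$, put
$$\theta(v)=D(x,v)+h(v)-\min(h(x),1).\tag{2}$$
Define $g(x)=0$, $g(y)=1$ and, at the other nodes,
$$g(v)=\min\bigl(1,\max(0,\theta(v)/\eta)\bigr).$$
Whether $\theta(v)$ is infinite does not depend on $w$, so $g$ is continuous in $w$.

If $(v,v')$ is an arc of a tail and has weight $c$, then $h(v)=c+h(v')$ and $D(x,v')\le D(x,v)+c$. Thus $\theta$ is nonincreasing along tails. It follows that $g$ is nonincreasing along every tail from a node other than $x$. If $h(x)\le1$, then $\theta(x)=0$, and $g$ vanishes on every tail from $x$.

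*2. Moving from $w$ to $\nabla g$.* We claim that $g$ is nonincreasing along some walk from $s$ to $t$ of cost at most $\alpha+2\eta$.

Choose a path $P$ from $s$ to $t$ that contains $j$ special nodes and satisfies
$$w(P)\le\alpha+(2-j)\eta,\tag{3}$$
with $j$ as small as possible. Such a path exists because $D(s,t)\le\alpha$. If $j=0$, a tail from $s$ proves the claim.

Otherwise let $z$ be the last special node of $P$. Since $w(P)<1\le D(x,y)$, the path cannot visit $x$ and later $y$. Hence, if $x$ lies on $P$, then $z=x$ and $h(x)<1$.

Suppose that a nonspecial node $v$ precedes $z$ and has $g(v)<1$, so that $\theta(v)<\eta$. Let $P'$ be the part of $P$ from $v$ to $t$. If $z=x$, then (2) gives
$$h(v)<h(x)+\eta\le w(P')+\eta .$$
If $z=y$, then (2) and $D(x,y)\ge1$ give
$$h(v)<1-D(x,v)+\eta\le D(v,y)+\eta\le w(P')+\eta .$$
In either case, replace $P'$ by a tail from $v$ and delete any cycles. The resulting path has fewer special nodes and costs less than $w(P)+\eta$. It satisfies (3) for a smaller $j$, which is a contradiction.

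So $g=1$ at every node before $z$. Replacing the part of $P$ from $z$ onwards by a tail from $z$ proves the claim.

Call the walk so obtained $W$. It costs zero under $\nabla g$, and $\nabla g$ satisfies $D(x,y)\ge1$. The segment from $w$ to $\nabla g$ therefore lies in $X_{2\eta}$.

*3. Moving from $\nabla g$ to a fixed vector.* Let $B$ be the set of nonspecial nodes at which $h$ is finite. It contains $t$ and does not depend on $w$. Let $g_0$ equal 0 on $B\cup\{x\}$ and 1 elsewhere.

Follow $W$ to its first node $v$ in $B$, and continue along a tail from $v$. The function $g$ is nonincreasing along this walk. So is $g_0$: the tail lies in $B$, and $x$ can occur only immediately before $v$, since its successor on $W$ belongs to $B$. Hence $D(s,t)=0$ and $D(x,y)\ge1$ on the whole segment from $\nabla g$ to $\nabla g_0$.

The two segments depend continuously on $w$, so the inclusion of $X$ in $X_{2\eta}$ is null-homotopic. Lemma 1 completes the proof. □

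### 3.3 Two observations

**Theorem 2** *If $n\le2$, then $F$ is empty or contractible.*

**Proof.** Theorem 1 covers $n=1$. Let $n=2$, assume that $F$ is nonempty, and number the observations so that $l_1\le l_2$. If $l_2=0$, then $F$ is star-shaped about zero. Otherwise scale the bounds so that $l_2=1$. The set
$$X=\{w\ge0\mid D_1(w)\le u_1,\ D_2(w)\ge1\}$$
contains $F$ and is contractible by Lemma 2.

We restore the two missing bounds alternately. Put $\delta(w)=\max(l_1-D_1(w),0)$, and define
$$Sw=\min\bigl(1,u_2/D_2(w)\bigr)\,w,\qquad Rw=w+\delta(w)\chi_{o_1}.$$
The map $R$ raises $D_1$ by exactly $\delta(w)$ and $D_2$ by at most $\delta(w)$. Both maps are continuous, send $X$ into $X$ and fix $F$ pointwise.

Suppose that $w\in X$ and $D_2(w)\le u_2$. Then $D_1(Rw)\ge l_1$ and $D_2(Rw)\le u_2+\delta(w)$. As $u_2\ge1$, the map $S$ multiplies $Rw$ by a factor of at least $1/(1+\delta(w))$. As $l_1\le1$, we obtain
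$$\delta(SRw)\le\frac{\delta(w)}{1+\delta(w)} .$$
Since $\delta\le1$ initially, induction shows that $(SR)^{j-1}S$ maps $X$ into $F_{1/j}$.

This map fixes $F$. The inclusion of $F$ in $F_{1/j}$ thus factors through the contractible set $X$ for every $j$, and Lemma 1 applies. □

## 4 Three observations

### 4.1 The network

Let $V$ be a finite set, partitioned into nonempty groups $V_1,\dots,V_r$, and let $C_1,\dots,C_p$ be nonempty subsets of $V$, with $p\ge1$. We build two interlocking chains of choices, a device familiar from hardness proofs for disjoint paths [7, 11].

- The nodes are $a_0,\dots,a_r$ and $b_0,\dots,b_p$, a node $c_v$ for each $v\in V$, and a node $c_{v,j}$ whenever $v\in C_j$.
- Whenever $v\in C_j$, there are arcs $(b_{j-1},c_{v,j})$ and $(c_{v,j},b_j)$.
- For each $v\in V_i$, a path called the *track* of $v$ runs from $a_{i-1}$ to $a_i$. It visits $c_v$ and then the nodes $c_{v,j}$ in *decreasing* order of $j$.

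The three observed pairs are, in this order,
$$(a_0,a_r),\qquad(b_0,b_p),\qquad(a_0,b_p),$$
and their bounds are arbitrary subject to
$$u_1+u_2<l_3 .\tag{4}$$
The exact costs $1,1,3$ are one admissible choice. No arc enters $a_0$ or $b_0$, and none leaves $a_r$ or $b_p$.

Paths for the first pair will be called *$a$-paths*, and paths for the second *$b$-paths*. Let $\Delta$ be the simplicial complex whose simplices are the sets $\sigma$ of $a$-paths for which some $b$-path is node-disjoint from every member of $\sigma$. This is the complex that Dowker [5] associates with the relation of disjointness.

We use the nerve theorem [1, Theorem 10.6] in the following form. Suppose that a compact polyhedron is covered by finitely many compact subpolyhedra, all of whose nonempty intersections are contractible. Then it is homotopy equivalent to the complex formed by the subfamilies with nonempty intersection.

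**Lemma 3** *Under (4), $F$ is homotopy equivalent to $\Delta$.*

**Proof.** Let
$$Y=\{w\ge0\mid D_1\le u_1,\ D_2\le u_2,\ D_3\ge l_3\}.$$
Given $w\in Y$, first multiply it by $\min(1,u_3/D_3)$. Then add $\max(l_1-D_1,0)$ to the arcs entering $a_r$, and $\max(l_2-D_2,0)$ to the arcs leaving $b_0$. Each addition affects only its own observation. Performed along segments, these operations deformation retract $Y$ onto $F$.

For a nonempty set $\sigma$ of $a$-paths, put
$$Y_\sigma=\{w\in Y\mid w(P)\le u_1\text{ for all }P\in\sigma\}.$$
The sets $Y_{\{P\}}$ cover $Y$, and the $Y_\sigma$ are their intersections. Each $Y_\sigma$ is the union, over all $b$-paths $Q$, of the convex polyhedra
$$Y_{\sigma,Q}=\{w\ge0\mid D_3\ge l_3,\ w(Q)\le u_2,\ w(P)\le u_1\text{ for all }P\in\sigma\}.$$

Let $N$ be the set of nodes on the paths of $\sigma$. If $Q$ meets some $P\in\sigma$, we can go from $a_0$ to $b_p$ along $P$ and then $Q$. This would give $D_3\le u_1+u_2$, so $Y_{\sigma,Q}$ is empty by (4).

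If $Q$ avoids $N$, then $Y_{\sigma,Q}$ contains the vector $w^\sigma$ equal to $l_3$ on the arcs from $N$ to its complement and zero elsewhere. This vector does not depend on $Q$. Hence $Y_\sigma$ is star-shaped about $w^\sigma$ when $\sigma\in\Delta$, and is empty otherwise.

The same is true after intersecting with $[0,l_3]^m$. Lemma 1 and the nerve theorem give the result. □

Call an $a$-path *regular* if it is a succession of tracks. Call a $b$-path *regular* if it has the form $b_0,c_{v_1,1},b_1,\dots,c_{v_p,p},b_p$.

**Lemma 4** *An $a$-path avoiding all the $b_j$ is regular, and a $b$-path avoiding all the $a_i$ is regular. The tracks of a set $\sigma\subseteq V$ are all avoided by some regular $b$-path if and only if $\sigma$ contains no $C_j$.*

**Proof.** A path can leave a track before its end only by entering some $b_j$. This proves the first assertion.

For the second, suppose that a $b$-path has been regular up to $b_{j-1}$. Its next node is some $c_{v,j}$. If it then followed the track of $v$, it would have to leave that track at a node $c_{v,j'}$ with $j'<j$. It would enter $b_{j'}$, which it has already visited. It must therefore proceed to $b_j$.

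Finally, a regular $b$-path chooses one $v_j\in C_j$ for each $j$, and meets exactly the tracks of the chosen elements. □

### 4.2 A simplicial complex as a feasible region

**Theorem 3** *For every nonempty finite simplicial complex $K$, there is a network with three observed pairs, having two origins and two destinations, such that $F$ is homotopy equivalent to $K$ for all bounds satisfying (4).*

**Proof.** Let $V$ consist of the vertices of $K$ and one extra element, and take $r=1$. Let $C_1,\dots,C_p$ be the minimal nonempty subsets of $V$ that are not faces of $K$. The extra element ensures that $p\ge1$.

A $b$-path can neither enter $a_0$ nor leave $a_1$, so it is regular by Lemma 4. It therefore contains every $b_j$, and any $a$-path disjoint from it is a track. By Lemma 4 again, the simplices of $\Delta$ are the nonempty subsets of $V$ containing no $C_j$. Thus $\Delta=K$, and Lemma 3 applies. □

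Every finitely presented group is thus the fundamental group of a region with three observations, and the network can be computed from the presentation. Triviality of a finitely presented group is undecidable [13]. Hence no algorithm decides whether a region with three observations is simply connected.

### 4.3 The complexity of joining two feasible points

Gopalan et al. [8] proved that the following question is PSPACE-complete. Given a 3-CNF formula and two satisfying assignments, can one be turned into the other by changing one variable at a time, with the formula always satisfied? Our network gives a short reduction from this question. The underlying hardness of rerouting two disjoint paths is due to [11].

**Theorem 4** *For rational bounds, deciding whether two given rational points of $F$ lie in the same connected component is PSPACE-complete, even for $n=3$.*

**Proof.** Two points lie in the same component exactly when they are joined by a chain of intersecting convex pieces of $F$, each piece being specified by $n$ paths. Whether two pieces intersect is a linear program of polynomial size, since lower bounds can be expressed by node potentials. A chain can be guessed one piece at a time, so the problem is in NPSPACE $=$ PSPACE.

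For hardness, take a formula in $r$ variables and delete any clause containing both a variable and its negation. We may assume that some clause remains. Let $V_i$ consist of the two literals of the $i$-th variable, and let $C_j$ consist of the negations of the literals of the $j$-th clause.

Regular $a$-paths correspond to truth assignments, viewed as sets of true literals. By Lemma 4, if an $a$-path and a $b$-path are disjoint and one is regular, then so is the other. This has three consequences.

1. The regular vertices of $\Delta$ are exactly the satisfying assignments.
2. Every neighbour in $\Delta$ of a regular vertex is regular.
3. Two satisfying assignments are adjacent in $\Delta$ exactly when their union contains no $C_j$.

The last condition holds if the assignments differ in one variable, because no $C_j$ contains two opposite literals. Conversely, when it holds, every assignment contained in the union is satisfying, so the two are joined by changes of single variables. Connectivity in $\Delta$ thus agrees with connectivity among satisfying assignments.

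In the proof of Lemma 3, the nonempty sets $Y_{\{P\}}$ form a finite cover of $Y$ by closed connected sets. Two of them meet exactly when their paths are adjacent in $\Delta$. Hence $w^{\{P\}}$ and $w^{\{P'\}}$ are connected in $Y$ exactly when $P$ and $P'$ are connected in $\Delta$. Fix any rational bounds satisfying (4). The images of these two vectors under the retraction onto $F$ can be computed in polynomial time, which completes the reduction. □

As an illustration, take $r$ even and use clauses that force the variables to be equal in consecutive pairs. The network has $O(r)$ arcs, and $F$ has at least $2^{r/2}$ components. Each component is closed and so contains a point nearest to $\bar w$. The least squares problem then has at least $2^{r/2}$ local minima, *whatever the a priori weights are*.

## 5 Other patterns of observations

A *pattern* is a finite set of origin-destination pairs, and its *terminals* are the nodes occurring in these pairs. A pattern is *tame* if $F$ is empty or contractible for every network and all bounds. It is *universal* if every nonempty finite complex is homotopy equivalent to $F$ for some network and some finite bounds.

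**Theorem 5** *A pattern with at least five terminals is tame if its pairs have a common origin or a common destination. Otherwise it is universal, even on strongly connected networks.*

**Proof.** The first statement is Theorem 1. For the second, we find three suitable pairs and attach the network of Theorem 3 to them.

*1. Choosing three pairs.* We seek three pairs, numbered so that $d_1$ and $o_2$ each occur only once among their six ends.

Take a minimal set of pairs covering all terminals. It has at least three members, and each has an end belonging to no other member. Ignoring directions, it is a disjoint union of stars.

If there are several stars, we can choose three members, one of which is disjoint from the other two. Either of those two has an end occurring only once. If that end is a destination, we number its pair 1 and the disjoint pair 2. If it is an origin, we do the reverse.

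If there is a single star, it has at least four leaves. If both directions occur in it, choose three members, with an outward pair as number 1 and an inward pair as number 2. Otherwise suppose, by symmetry, that all members point outward. The pattern has no common origin, so one of its pairs starts at a leaf. Take that pair as number 2, together with two members of the star whose leaves it avoids.

*2. Building the network.* In the network of Theorem 3, identify
$$a_0=o_3,\qquad b_p=d_3,\qquad a_1=d_1,\qquad b_0=o_2 .$$
These four terminals are distinct. Add a *bridge* $(a_1,b_0)$. Also add *return arcs*, namely $(b_p,a_0)$ and, for every other terminal $z$, the arcs $(b_p,z)$ and $(z,a_0)$. The network is now strongly connected.

Set $u_1=u_2=1$ and $l_3=3$. Let all other lower bounds be 0 and all other upper bounds be $3m$. By Lemma 1, replacing $3m$ by infinity does not change the homotopy type, so we may ignore these bounds.

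Every path from $o_1$ to $d_1$ consists of return arcs, possibly none, followed by an $a$-path of the original network. Every path from $o_2$ to $d_2$ consists of an original $b$-path followed by return arcs, possibly none. Conversely, return arcs lead from $o_1$ to $a_0$ and from $b_p$ to $d_2$. No path from $o_3$ to $d_3$ uses a return arc.

Moving the return weights linearly to 0 and the bridge weight to 3 therefore preserves feasibility. This deformation retracts the region onto a copy of the set $Y$ of Lemma 3, which is homotopy equivalent to $K$. □

The number five cannot be lowered, since two pairs with four distinct ends form a tame pattern by Theorem 2.

Traffic models often forbid routes to pass through origins and destinations. Under this convention, the classification covers patterns of every size.

**Theorem 6** *Consider only patterns in which no terminal is both an origin and a destination, and only networks in which no arc enters an origin or leaves a destination. A pattern is then tame if each of its pairs has an end belonging to no other pair, and universal otherwise.*

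**Proof.** In the first case, add $\max(l_q-D_q,0)$ to the arcs at a private end of each pair $q$. This changes no other observed cost. It therefore retracts the star-shaped set defined by the upper bounds onto $F$, and a retract of a contractible set is contractible.

In the second case, some pair shares its origin with one pair and its destination with another. These three pairs have the form used in Theorem 3. Take that network with $u_1=u_2=1$ and $l_3=3$, and join each remaining pair by a new arc. The new arcs lie on no path of the three chosen pairs. Set the other bounds to 0 and $3m$, and ignore them as before. The region is then the product of $Y$ and an orthant, and is homotopy equivalent to $K$. □

## 6 Conclusions and perspectives

For nonnegative weights on a directed network, a nonempty feasible region is contractible when there are at most two observations, a single origin or a single destination. Two upper bounds and one lower bound already allow any finite complex. Lower bounds are thus easy to add to each convex subproblem, but a single one can split the region into exponentially many components, between which a feasible method cannot travel.

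Two questions remain open here. First, without the convention of Theorem 6, we have not classified all of the finitely many patterns on three or four terminals. Second, our universal networks are directed, and in general they contain cycles and are not planar. It would be useful to know which shapes three observations can produce on undirected, acyclic or planar networks, and in particular on the grids used in tomography.
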